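# Closed-Loop Identification of Sub-Exponentially Growing Piecewise Lipschitz Systems from Noisy Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for identifying unstable nonlinear systems usually require exact measurements of the state. We remove this requirement for linearly parametrised systems that are Lipschitz up to bounded jumps. We assume a bounded parameter set, inputs of bounded effect, a known smooth process noise density, a known sensor and initial law, and a controller that ignores its newest measurement with positive probability. Under global excitation, a penalised maximum likelihood estimator has error $O(\sqrt{\ln(t\beta(t))/t})$ at all times with high probability, where $\beta(t)$ bounds the regressor energy. It is therefore consistent whenever growth is sub-exponential. No stability, recurrence, mixing or filter stability is assumed. Admissible sensors include the full state in Gaussian noise of any size and, for Gaussian process noise, a noisy measurement of only the first block of a known integrator chain. We also treat regional excitation, and ordinary maximum likelihood in the Gaussian case. Counterexamples show that the Lipschitz condition, the controller condition and knowledge of the noise density cannot be dropped.

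## 1 Introduction

Data from an unstable plant are neither stationary nor mixing, so their analysis needs tools other than ergodic theorems. When the state is measured exactly, finite-sample bounds are known for marginally stable and regular explosive linear systems [2, 3]. Results for nonlinear systems often assume stability (e.g., [4]). Siriya, Zhu, Nešić and Pu [1] replaced stability by two conditions: the system grows sub-exponentially, and the noise excites the regressor on a region of the state space. They showed that regularised least squares then has error $O(\sqrt{\ln\beta(t)/t})$ while the trajectory stays in that region.

These results regress on the exact state. In practice the state is measured with noise, and some coordinates, such as velocities, are not measured at all. Least squares is then generally inconsistent [5]. For linear systems, finite-sample methods handle hidden states without strict stability [6–8].

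For nonlinear systems the standard method is maximum likelihood [9], whose theory rests on ergodicity. The general consistency theorem of [10] assumes that the hidden state is positive Harris recurrent, and the limit law of [11] assumes uniform mixing. Trends are allowed in [12], but the hidden chain is finite. For nonlinear autoregressions with measurement error, [13] obtains root-$t$ rates under stationarity, weak dependence, and a Fourier condition linking the regression function to the sensor noise. More recently, [14] derived finite-sample parameter bounds for prediction error methods from generalisation bounds, and [15] gave a scalable method for partial measurements whose consistency is left open. We know of no error bound for this problem that allows a nonlinear hidden state to diverge under output feedback.

We prove such a bound. There are three contributions.

Firstly, we show that for a class of piecewise Lipschitz systems, hiding the state changes the bound of [1] only by a constant factor (Thm. 1). The parameter set must be bounded, the noise and initial laws must be known, the process noise density must be smooth, and the controller must sometimes ignore its newest measurement. The sensor must resolve one fixed length scale. The same bound holds for the average total variation error of the filter computed from the estimate. In the Gaussian case, the parameter bound also holds for ordinary maximum likelihood (Thm. 2).

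Secondly, we verify the sensor condition (Prop. 1). It holds for full-state measurement in additive noise whose density has a nowhere vanishing Fourier transform, and for sufficiently fine quantisers. It also holds for noisy position measurements of integrator chains with Gaussian process noise.

Thirdly, we give systems that are easy to identify from exact states but defeat every estimator under Gaussian sensor noise (Prop. 2). They show why three of the additional hypotheses are present.

The main obstacle is that a noisy sensor suppresses high frequencies. Recovering a hidden density to accuracy $\varepsilon$ normally requires finer resolution as $\varepsilon\to0$, and for Gaussian noise this leads to logarithmic rates. We instead consider the *difference* between the hidden predictions of two models. Its roughness is bounded in proportion to the discrepancies between the models, rather than merely by a constant. At a fixed resolution, the unresolved part can therefore be absorbed into the quantity being estimated.

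Several ingredients have precedents. Van Handel [16] proved stability of non-ergodic filters for a known model, without a rate, by deconvolving the output predictions and using continuity of the transition kernel. This is the closest antecedent of our argument. For finite state spaces, [17, 18] use a bounded inverse of the sensor, which does not exist here. Absorbing a strong norm into a weak one is familiar from [19]. The complexity penalty and its Hellinger analysis follow [20].

Sec. 2 describes the problem, Sec. 3 states the results, and Sec. 4 gives examples. Proofs are in Sec. 5, and Sec. 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $|I|$ for the size of a finite set. The total variation norm of a signed measure is $\|\cdot\|$, normalised to equal the $L^1$ norm of a density. The image of a measure $\eta$ under a Markov kernel $H$ is $\eta H$. For $\eta\in L^1(\mathbb R^N)$, let
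$$[\eta]:=\sup_{a\ne0}\ \|\eta(\cdot+a)-\eta\|/|a|.$$
This seminorm does not increase when coordinates are integrated out. By subdividing $a$, the supremum may be restricted to $|a|\le1$. Finally, $\ln^+=\max(\ln,0)$.

## 2 Problem Setup

Consider the closed-loop system
$$X(t+1)=g_{\theta_*}(X(t),U(t))+W(t+1),\qquad g_\theta:=f+B\theta^\top\psi,\tag{1}$$
$$Y(t)=\gamma(X(t),V(t)),\qquad U(t)=\alpha_t\big(Y(1),\dots,Y(t),S(0),\dots,S(t)\big).\tag{2}$$
The state $X(t)\in\mathbb R^n$ is hidden, and $X(0)$ has a known law $\pi_0$. The nominal model $f$ and the $\mathbb R^d$-valued basis function $\psi$ are known. The matrix $B=[0\ \ I_m]^\top$ places the unknown terms in the last $m$ equations; $m=n$ gives the model of [1]. The parameter $\theta_*$ lies in a known cube $\Theta=[-\bar\theta,\bar\theta]^{d\times m}$.

The process noise $W$, sensor noise $V$ and exploratory signal $S$ are i.i.d. sequences, independent of each other and of $X(0)$. The measurement $\gamma(x,V(t))$ has a known density $q(\cdot\mid x)$ with respect to a $\sigma$-finite measure on a Euclidean space $\mathbb Y$. All maps are Borel.

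The *record* at time $t$ is $(Y(1),\dots,Y(t),S(0),\dots,S(t))$. It generates the $\sigma$-field $\mathcal F_t$, and $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. Probabilities refer to the true system unless stated otherwise, and an index $*$ stands for $\theta_*$.

**Assumption 1** (Smooth process noise). $W(t)$ has a known $C^2$ density $p$ with
$$p(w)+|\nabla p(w)|+|\nabla^2p(w)|\le K(1+|w|)^{-n-2}.$$

The filter for a candidate $\theta$ starts from $\pi^\theta_0=\pi_0$. Its predictions of the next state and output are
$$\bar\pi_t^\theta(x')=\int p\big(x'-g_\theta(x,U(t))\big)\pi_t^\theta(dx),\qquad \ell^\theta_t(y)=\int q(y\mid x')\bar\pi^\theta_t(x')\,dx'.$$
The update $\pi^\theta_{t+1}$ is the density proportional to $q(Y(t+1)\mid\cdot)\,\bar\pi^\theta_t$, or $\bar\pi_t^\theta$ if the normaliser vanishes. Thus $\pi_t^*$ is the conditional law of $X(t)$ given $\mathcal F_t$. The likelihood is
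$$\mathcal L_\theta(t)=\prod_{s<t}\ell_s^\theta(Y(s+1))=\int\pi_0(dx_0)\prod_{s<t}p\big(x_{s+1}-g_\theta(x_s,U(s))\big)\,q(Y(s+1)\mid x_{s+1})\,dx_{s+1}.\tag{3}$$

For $j\ge1$, let $\Theta_j=\Theta\cap(2^{-j}\bar\theta\,\mathbb Z)^{d\times m}$, which has at most $e^{2dmj}$ points. Our estimator is
$$(\hat\jmath(t),\hat\theta(t))\in\operatorname*{arg\,max}_{j\ge1,\ \theta\in\Theta_j}\ \big\{\ln\mathcal L_\theta(t)-6dmj\big\},\tag{4}$$
with ties broken in a fixed order. The maximum is attained almost surely, because $\sum_{j,\theta}e^{-6dmj}\mathcal L_\theta(t)/\mathcal L_*(t)$ has finite mean. The estimator needs no knowledge of growth or excitation constants.

## 3 Main Results

### 3.1 Error Bounds with Hidden States

We first restrict the dynamics and the controller.

**Assumption 2** (Piecewise Lipschitz dynamics). For $\varphi\in\{f,\psi\}$, all states $x,x'$ and all admissible inputs $u,u'$,
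$$|\varphi(x,u)-\varphi(x',u')|\le L(|x-x'|+1).$$
Moreover, for each $u$ there are at most $J$ affine hyperplanes such that $|\varphi(x,u)-\varphi(x',u)|\le L|x-x'|$ whenever the segment $[x,x']$ meets none of them.

The constant $L$ may be large. Saturations, dead zones, Coulomb friction and bounded additive inputs are allowed. Products of an unbounded state with another state or an input are excluded.

**Assumption 3** (Probing). There is a set $\mathbb S_0$ with $\lambda:=\mathbb P(S(t)\in\mathbb S_0)>0$ such that $\alpha_t$ does not depend on $Y(t)$ when $S(t)\in\mathbb S_0$.

A controller with a one-step delay satisfies this with $\lambda=1$. A controller without delay satisfies it if it applies a random input with some fixed probability, however small. The controller may otherwise be adaptive, discontinuous or destabilising. For $s\in\mathbb S_0$, we write $\alpha_{t+1}(\vartheta,s)$ for the next input, where $\vartheta$ is the record at time $t$.

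The next condition is regional excitation [1, Def. 2], imposed at the probing steps.

**Assumption 4** (Regional excitation). There are a Borel set $\mathcal X_{\rm PE}$ and $c_{\rm PE},p_{\rm PE}>0$ such that, for all $t$, records $\vartheta$, points $x\in\mathcal X_{\rm PE}$ and unit vectors $\zeta$,
$$\mathbb P\Big(\big|\zeta^\top\psi\big(x+W(1),\alpha_{t+1}(\vartheta,S(1))\big)\big|^2\ge c_{\rm PE}\ \Big|\ S(1)\in\mathbb S_0\Big)\ge p_{\rm PE}.$$
The excitation is *global* if $\mathcal X_{\rm PE}=\mathbb R^n$.

Regression on exact states uses the pairs $\Xi(t):=(X(t),B^\top X(t+1))$. We require a few consecutive outputs to give a blurred view of such a pair.

**Assumption 5** (Sensor). There are $k\ge2$ and a Markov kernel $H$ from $\mathbb R^{n+m}$ to $\mathbb Y^k$ with the following property. Run (1)–(2) with any $\theta\in\Theta$, from any state and record at any time $t$. Given $S(t+1)=s\in\mathbb S_0$ and $\Xi(t+1)$, the vector $(Y(t+1),\dots,Y(t+k))$ has law $H(\Xi(t+1),\cdot)$.

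**Definition 1** (Resolution). $H$ has *resolution $h$ with gain $M\ge1$* if
$$\|\eta\|\le M\|\eta H\|+h[\eta]\qquad\text{for all }\eta\in L^1(\mathbb R^{n+m}).$$

Two more objects enter the bound. Let $\beta(t,\delta)\ge1$ be any deterministic function such that
$$\mathbb P\Big(\sum_{s<t}|\psi(X(s),U(s))|^2\le\beta(t,\delta)\ \text{ for all }t\ge1\Big)\ge1-\delta.\tag{5}$$
Let $\mathcal E_s:=\{g_*(X(s),U(s))\in\mathcal X_{\rm PE}\}$. A non-empty interval $I$ of integers is *$\rho$-exciting* if $\sum_{s\in I}\mathbb P(\mathcal E_s\mid\mathcal F_s)\ge\rho|I|$.

**Theorem 1** (Error bounds with hidden states). *Suppose Ass. 1–5 hold. There are constants $h_0,C>0$, depending only on $n,m,d,k,K,L,J,\bar\theta,\lambda,c_{\rm PE},p_{\rm PE}$, with the following property. Let $\rho\in(0,1]$ and $\delta\in(0,1)$, and suppose $H$ has resolution $h_0\rho$ with gain $M$. With probability at least $1-4\delta$, for all $t\ge1$ and all $\rho$-exciting intervals $I\subseteq\{0,\dots,t-1\}$,*
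$$|\hat\theta(t)-\theta_*|+\frac1{|I|}\sum_{s\in I}\big\|\pi_s^{\hat\theta(t)}-\pi^*_s\big\|\le\frac{CM}{\rho}\sqrt{\frac{\ln\big(et\beta(t,\delta)/\delta\big)}{|I|}}.\tag{6}$$

The required resolution does not depend on $t$ or on the target accuracy. The size of the trajectory enters only through $\ln\beta$, and candidates other than $\theta_*$ may be exponentially unstable. The filter bound does not follow from the parameter bound by continuity, since a small parameter error multiplies a growing regressor.

**Corollary 1** (Global excitation). *Suppose the hypotheses of Thm. 1 hold with global excitation and $\rho=1$. With probability at least $1-4\delta$, (6) holds for all $t$ with $I=\{0,\dots,t-1\}$. If $\ln\beta(t,\delta)=o(t)$ for every $\delta$, then $\hat\theta(t)\to\theta_*$ almost surely. If $\beta(\cdot,\delta)$ is polynomially bounded, the bound is $O(\sqrt{\ln t/t})$.*

**Corollary 2** (Regional excitation). *Suppose the hypotheses of Thm. 1 hold with $\rho=1/2$, and $\mathbb P(\bigcap_{s<T}\mathcal E_s)\ge1-\delta$ for some $T\ge1$. With probability at least $1-6\delta$, (6) holds for all $t$ with $I=\{0,\dots,\min(t,T)-1\}$.*

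**Remark 1.** Suppose the noise is sub-Gaussian, the input is bounded, and the open-loop system has the sub-exponential input-to-state growth property [1, Ass. 2]. Then [1, Lem. 2 and Prop. 1] give (5) with $\ln\beta=o(t)$, and polynomial growth gives polynomial $\beta$. Those proofs use only the bound on the input, so they apply to (2). Likewise, the excited time of [1] is a valid choice of $T$. The two corollaries therefore recover the rates of [1] without access to the state.

### 3.2 Certifying the Sensor Condition

**Definition 2** (Measured chain). The system is a *measured chain* if $n=rm$, the state consists of blocks $x_1,\dots,x_r\in\mathbb R^m$, and
$$f_i(x,u)=\sum_{j\le i+1}F_{ij}x_j\quad(i<r),\qquad Y(t)=X_1(t)+V(t),$$
with every $F_{i,i+1}$ invertible. In addition, $W(t)$ is centred non-degenerate Gaussian, and its last block is independent of the others.

The last equation of a chain may depend nonlinearly on all the unmeasured blocks. The case $r=1$ is full-state measurement. The case $r=2$ describes a mechanical system with a position sensor.

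**Proposition 1.** *Under Ass. 3, Ass. 5 holds in each of the following cases.*

*(a) $m=n$ and $Y(t)=X(t)+V(t)$, where $V(t)$ has a density whose Fourier transform has no zeros.*

*(b) The system is a measured chain, with $V(t)$ as in (a).*

*(c) $m=n$ and $Y(t)$ is $X(t)$ rounded to the lattice $\varepsilon\mathbb Z^n$.*

*In (a) and (b), $H$ has every resolution $h>0$ with some finite gain. In (c), it has resolution $4^n\sqrt{2n}\,\varepsilon$ with gain $1$.*

Cases (a) and (b) impose no condition on the signal-to-noise ratio. They include Gaussian sensor noise, and noise with independent Laplace or Cauchy coordinates. For Gaussian noise, the grid and penalty in (4) are unnecessary.

**Theorem 2** (Ordinary maximum likelihood). *Consider a measured chain satisfying Ass. 2–4, with deterministic $X(0)$ and centred non-degenerate Gaussian $V(t)$. The bounds on the parameter error in Thm. 1 and Cor. 1–2 hold for any maximiser of $\mathcal L_\theta(t)$ over $\Theta$. The constant $C$ may also depend on the noise covariances and the matrices $F_{ij}$.*

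### 3.3 Necessity of the Additional Hypotheses

Ass. 2, Ass. 3 and knowledge of $p$ are not needed in [1]. In each system below, $\psi$ is scalar, $|\psi|\le1$, and $\psi^2$ exceeds an absolute constant with conditional probability bounded below at every step $t\ge1$. Least squares on exact states would thus converge at rate $t^{-1/2}$.

**Proposition 2.** *Let $Y(t)=X(t)+V(t)$ with $V(t)\sim\mathcal N(0,I)$.*

*(i) There is a polynomially growing, globally excited system with quadratic $f$, satisfying Ass. 1 and 3–5, for which no estimator is consistent on $\Theta$.*

*(ii) There is a system satisfying Ass. 1–2, with a bounded feedback that violates Ass. 3, for which two distinct parameters give the same law of the record.*

*(iii) For each $t$ there are two globally excited systems satisfying Ass. 1–5 with absolute constants and differing only in $(\theta_*,p)$. Any estimator that is not given $p$ has error at least $\frac1{32}(\ln64t)^{-3/2}$ at time $t$, with probability at least $1/3$, on one of them.*

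*(iv) For each $L\ge2$ there is a globally excited system satisfying Ass. 1–5, with all other constants absolute, such that the following holds for $t\le e^{L^2/4}/16$. Every estimator has error at least $1$ with probability at least $1/3$ for some $\theta_*$.*

Part (iv) shows that the factor $CM$ in (6) must sometimes be exponential in $L^2$.

## 4 Examples

### 4.1 Example 1: Piecewise Affine System with a Noisy Sensor

The first example of [1] has $f=1$, $\psi(x,u)=(x,\ u\mathbf 1_{\{x\le\bar x\}})^\top$ and $\theta_*=(1,\,0.1)^\top$. The process noise is Gaussian and the inputs are i.i.d. uniform on a symmetric interval. Take $X(0)=0$, and add Gaussian sensor noise of any variance.

Ass. 2 holds with $J=1$, and Ass. 3 holds with $\lambda=1$. By [1, Prop. 4], Ass. 4 holds on $(-\infty,0.9\bar x]$, with constants that are uniform over $\bar x\ge1$. The predicted state $g_*(X(s),U(s))$ equals $s+1$ plus a martingale with sub-Gaussian increments. By the maximal Azuma inequality, Cor. 2 applies with $T=\lfloor\bar x/2\rfloor$ once $\bar x\ge C\ln(e/\delta)$.

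Thm. 2 then shows that, with probability at least $1-6\delta$, maximum likelihood has error at most
$$C\sqrt{\ln(et/\delta)/\min(t,\bar x)}\qquad\text{for all }t,$$
with $C$ independent of $\bar x$. Here the hidden state is transient and the dynamics are discontinuous.

### 4.2 Example 2: Position-Only Measurements

Let $W(t)\sim\mathcal N(0,\sigma_w^2I)$ and $Y(t)=X_1(t)+V(t)$, with Gaussian $V(t)$ and known $X(0)$. Suppose $f_1(x,u)=x_1+x_2$, and consider two velocity equations:

- (A) $f_2=0$, $\psi=(x_1,x_2,u)^\top$ and $\theta_*=(0,1,1)^\top$. This is the double integrator of [1], with its kinematic equation known.
- (B) $f_2=x_2$ and $\psi=(\sin x_1,\operatorname{sign}x_2,u)^\top$. This is a pendulum with unknown gravity, Coulomb friction and input gain.

Let the input be any feedback bounded by $\bar u_1$, plus uniform dither on $[-\bar u_2,\bar u_2]$. Ass. 3 holds if the feedback has a one-step delay.

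It also holds without delay if $\bar u_2>\bar u_1$. The conditional law of the input is then a mixture that gives weight $1-\bar u_1/\bar u_2$ to the uniform law on $[\bar u_1-\bar u_2,\bar u_2-\bar u_1]$. Generating this mixture with an independent coin changes neither the law of $(X,Y,U)$ nor the likelihood.

To check excitation, let $Z=\zeta^\top\psi(x+W,U)$ at a probing step. Its three terms are independent. In (A), the variance of $Z$ is bounded below and its fourth central moment is bounded above. In (B), $Z$ is bounded and $\operatorname{Var}Z\ge c(\zeta_1^2+\zeta_3^2)$, while $|Z|\ge1/2$ almost surely if $\zeta_1^2+\zeta_3^2$ is small.

In both cases, $\mathbb EZ^2\ge c$ and $\mathbb EZ^4\le C(\mathbb EZ^2)^2$, uniformly in $x$ and $\zeta$. The Paley–Zygmund inequality gives global excitation. Since $\beta$ is polynomial, maximum likelihood has error $O(\sqrt{\ln t/t})$, whether or not the feedback is stabilising.

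## 5 Proofs

In Sec. 5.1, $C$ denotes a constant with the dependence stated in Thm. 1, or in Thm. 2 during its proof. It may change between lines. It never depends on $h,M,\rho,t$ or $\delta$.

### 5.1 Proofs for the Error Bounds

Fix $\theta\in\Theta$ and put $\Delta=\theta-\theta_*$, so that $|\Delta|\le C$. We compare the two models through their output predictions, filters and drifts:
$$O_t=\|\ell^\theta_t-\ell^*_t\|,\qquad D_t=\|\pi^\theta_t-\pi^*_t\|,\qquad b_t=\mathbb E_t\min\big(1,|\Delta^\top\psi(X(t),U(t))|\big).$$

We also compare their predictions of $\Xi(t+1)$. Given the record at time $t$ and $s\in\mathbb S_0$, the inputs $u=U(t)$ and $u'=\alpha_{t+1}(\vartheta,s)$ are fixed. Starting from $X(t)=x$, the next two states have density
$$Q_\theta^x(x_1,x_2)=p(x_1-g_\theta(x,u))\,p(x_2-g_\theta(x_1,u')).$$
Let $\eta_{t,s}$ be the marginal on $(x_1,B^\top x_2)$ of
$$\int Q_*^x\,\pi_t^*(dx)-\int Q^x_\theta\,\pi_t^\theta(dx).$$
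Let $A_t$ be the average of $\|\eta_{t,s}\|$ over the law of $S(t+1)$ conditioned on $\mathbb S_0$. All four discrepancies are $\mathcal F_t$-measurable and lie in $[0,2]$.

**Lemma 1** (One-step inequalities). *Suppose Ass. 1–5 hold and $H$ has resolution $h$ with gain $M$. Then*
$$\mathbb E_t(D_{t+1}+b_{t+1})\le C(A_t+|\Delta|),\tag{7}$$
$$|\Delta|\,\mathbb P(\mathcal E_t\mid\mathcal F_t)\le CA_t,\tag{8}$$
$$A_t\le\frac M\lambda\sum_{i=0}^{k-1}\mathbb E_tO_{t+i}+Ch\,(A_t+D_t+b_t+|\Delta|).\tag{9}$$

The proof is in Sec. 5.1.1. Together, these inequalities show that a model with high likelihood is close to the true one. No growth condition is needed for this step.

**Proposition 3.** *Under the hypotheses of Thm. 1, fix $\theta\in\Theta$. With probability at least $1-\delta$, for all $t\ge1$ and all $\rho$-exciting $I\subseteq\{0,\dots,t-1\}$,*
$$|\Delta|+\frac1{|I|}\sum_{s\in I}D_s\le\frac{CM}\rho\sqrt{\frac{\ln^+(\mathcal L_*(t)/\mathcal L_\theta(t))+\ln(et/\delta)}{|I|}}.$$

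*Proof.* Put $l=\ln(et/\delta)$. The Hellinger affinity of the output predictions satisfies
$$\int\sqrt{\ell_s^\theta\ell_s^*}\le\sqrt{1-O_s^2/4}\le e^{-O_s^2/8}.$$
Hence $\sqrt{\mathcal L_\theta(t)/\mathcal L_*(t)}\,\exp(\sum_{s<t}O_s^2/8)$ is a non-negative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta/2$,
$$\sum_{s<t}O_s^2\le4\ln\frac{\mathcal L_*(t)}{\mathcal L_\theta(t)}+8\ln\frac2\delta\qquad\text{for all }t.\tag{10}$$
Apply Lem. 4 (Appendix) to $D$ and $b$ with lag $1$, and to $O$ with lags $1,\dots,k-1$, using total failure probability $\delta/2$. We work on the intersection of these events.

Write $\bar A,\bar O,\bar D,\bar b$ for the sums over $I$. The first terms of $\bar D$ and $\bar b$ are at most $2$. For the others, Lem. 4 and (7) give
$$\bar D+\bar b\le C(\bar A+|I||\Delta|+l).\tag{11}$$
Since $I$ is $\rho$-exciting, (8) gives
$$|I||\Delta|\le C\bar A/\rho.\tag{12}$$

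Now sum (9) over those $s\in I$ with $s+k-1\in I$, and bound each remaining $A_s$ by $2$. Using Lem. 4, (11) and (12), we obtain, for $h\le1$,
$$\bar A\le CM(\bar O+l)+C'(h/\rho)\bar A.$$
Set $h_0=\min(1,1/(2C'))$. With $h=h_0\rho$, the last term can be absorbed, so $\bar A\le CM(\bar O+l)$. Substituting into (11) and (12) yields
$$|I||\Delta|+\bar D\le(CM/\rho)(\bar O+l).$$

By Cauchy–Schwarz, $\bar O^2\le|I|\sum_{s<t}O_s^2$. If $l\le|I|$, the claim now follows from (10). If $l>|I|$, it holds because its left side is bounded by $C$. ∎

*Proof of Thm. 1.* Let $\delta_j=\delta e^{-3dmj}$, so that $\sum_j|\Theta_j|\delta_j\le\delta$. With probability at least $1-2\delta$, two statements hold for every $j$ and $\theta\in\Theta_j$. The first is Prop. 3 with failure level $\delta_j$. The second, from Ville's inequality, is
$$\ln(\mathcal L_\theta(t)/\mathcal L_*(t))\le3dmj+\ln(1/\delta)\qquad\text{for all }t.\tag{13}$$

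We next find a grid point with high likelihood. Put $\epsilon_t=\delta/(4t^2)$, $\beta=\beta(t,\delta)$ and $C_1=\int|\nabla p|$. There are deterministic $j_t\le C\ln(et\beta/\delta)$ and $\theta_t\in\Theta_{j_t}$ such that
$$C_1|\theta_t-\theta_*|\sqrt{t\beta}\le\epsilon_t.$$

Run the loops for $\theta_t$ and $\theta_*$ with the same $X(0)$, $S$ and $V$. While they agree, couple their next states maximally. The conditional probability of separation at step $s$ is at most $C_1|\theta_t-\theta_*||\psi(X(s),U(s))|$.

Sum this bound over those $s<t$ for which the accumulated regressor energy, including step $s$, is at most $\beta$. By Cauchy–Schwarz, the sum is at most $\epsilon_t$. Thus the probability that the event in (5) holds and the loops separate by time $t$ is at most $\epsilon_t$.

Under $\theta_t$, the set of records with $\mathcal L_{\theta_t}(t)<\epsilon_t\mathcal L_*(t)$ has probability at most $\epsilon_t$. Since $\sum_t2\epsilon_t\le\delta$, it follows that, with true probability at least $1-2\delta$,
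$$\mathcal L_{\theta_t}(t)\ge\epsilon_t\mathcal L_*(t)\qquad\text{for all }t.$$

On the intersection of these events, (4) gives
$$\ln\frac{\mathcal L_*(t)}{\mathcal L_{\hat\theta}(t)}+6dm\hat\jmath\le\Lambda:=\ln(1/\epsilon_t)+6dmj_t\le C\ln(et\beta/\delta).$$
In particular, $\ln^+(\mathcal L_*(t)/\mathcal L_{\hat\theta}(t))\le\Lambda$. Combining the display with (13) also gives $3dm\hat\jmath\le\Lambda+\ln(1/\delta)$. Prop. 3 at $\hat\theta$, with level $\delta_{\hat\jmath}$, now gives (6). ∎

*Proof of Cor. 1 and 2.* Under global excitation, every interval is $1$-exciting. Almost sure convergence follows by letting $\delta\to0$. For Cor. 2, the non-negative martingale $\mathbb P(\bigcup_{i<T}\mathcal E_i^c\mid\mathcal F_s)$ has mean at most $\delta$. It stays below $1/2$ with probability at least $1-2\delta$. On that event, every interval in $\{0,\dots,T-1\}$ is $1/2$-exciting. ∎

*Proof of Thm. 2.* We show that a grid point next to a maximiser $\tilde\theta$ has likelihood comparable to $\mathcal L_*(t)$. Put $\kappa=t+\ln(1/\delta)$ and $\beta=\beta(t,\delta)$. By Ville's inequality for the exponential martingale of the noise energy, with probability at least $1-\delta$,
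$$\sum_{s=1}^t(|W(s)|^2+|V(s)|^2)\le C\kappa\qquad\text{for all }t.$$
We work on this event, on the event in (5), and on the event that Prop. 3 holds at level $\delta_j$ for every grid point. The total failure probability is at most $3\delta$.

Restrict the integral (3) for $\theta_*$ to paths with $|x_s-X(s)|\le1$ for all $s$. By Ass. 2, their process and sensor residuals are within $C$ of the true noises. Hence $\mathcal L_*(t)\ge e^{-C\kappa}$.

Call a path *good* if all its process residuals under $\tilde\theta$, and all its sensor residuals, have norm at most $R$. The product of transition densities in (3) integrates to one, and $q$ is bounded. Gaussian tail bounds therefore show that the other paths contribute at most $C^te^{-R^2/C}$ to $\mathcal L_{\tilde\theta}(t)$. Take $R^2$ to be a large constant multiple of $\kappa$. Then this contribution is at most $\mathcal L_*(t)/2$, and $R\ge1$ bounds all the true noises up to time $t$.

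For a good path, put $z_s=x_s-X(s)$, with blocks $z_{s,i}$. Then
$$|z_{s,1}|\le2R,\qquad\Big|z_{s+1,i}-\sum_{j\le i+1}F_{ij}z_{s,j}\Big|\le2R\quad(i<r).$$
Since $F_{i,i+1}$ is invertible, induction on $i$ gives $|z_s|\le CR$ for $s\le t-r+1$. At most $r-1$ times remain. For those, use $z_0=0$ and
$$|z_{s+1}|\le C(1+|z_s|+\sqrt\beta)+2R.$$
It follows that $|\psi(x_s,U(s))|\le\bar z:=C(R+\sqrt\beta)$ for $s<t$ on every good path.

Choose $j\le C\ln(et\beta/\delta)$ and $\theta^\circ\in\Theta_j$ with $|\theta^\circ-\tilde\theta|\le1/(tR\bar z)$. Replacing $\tilde\theta$ by $\theta^\circ$ changes each residual of a good path by at most $1/(tR)$. It therefore changes the logarithm of the integrand by at most $C$. Consequently,
$$\mathcal L_{\theta^\circ}(t)\ge e^{-C}\big(\mathcal L_{\tilde\theta}(t)-\mathcal L_*(t)/2\big)\ge e^{-C}\mathcal L_*(t)/2.$$
Apply Prop. 3 to $\theta^\circ$, and use $|\theta^\circ-\tilde\theta|\le1/t$. ∎

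#### 5.1.1 Proofs of Supporting Results

The next lemma bounds the roughness of the difference between two models in proportion to the difference between their drifts.

**Lemma 2** (Relative smoothness). *Suppose Ass. 1–2 hold. Fix $x,u,u'$, and put*
$$e_0=|\Delta^\top\psi(x,u)|,\qquad e_1=|\Delta^\top\psi(g_*(x,u),u)|.$$
*Then $[Q^x_\theta]\le C$ and*
$$[Q_\theta^x-Q^x_*]\le C\big(\min(1,e_0)+\min(1,e_1)+|\Delta|\big).$$

*Proof.* For $\tau\in[0,1]$, let an index $\tau$ denote the parameter $\theta_*+\tau\Delta\in\Theta$. The map
$$\Phi_\tau(x_1,x_2)=\big(x_1-g_\tau(x,u),\ x_2-g_\tau(x_1,u')\big)$$
is a bijection that preserves Lebesgue measure, by Fubini's theorem. With $P(w)=p(w_1)p(w_2)$, we have $Q^x_\tau=P\circ\Phi_\tau$ and
$$\partial_\tau Q_\tau^x=-v^\top(\nabla P\circ\Phi_\tau),\qquad v(x_1)=\big(B\Delta^\top\psi(x,u),\ B\Delta^\top\psi(x_1,u')\big).$$

Write $\xi=(x_1,x_2)$ and $w=\Phi_\tau(\xi)$. Since $|x_1-g_*(x,u)|\le|w_1|+e_0$, Ass. 2 gives
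$$|v(x_1)|\le C(e_0+e_1+|\Delta|)(1+|w_1|).\tag{14}$$

Fix $a=(a_1,a_2)$ with $|a|\le1$. Let $\chi$ be the indicator that $x_1$ is within distance $|a|$ of one of the hyperplanes for $u'$. By Ass. 2,
$$|\Phi_\tau(\xi+a)-w|\le C(|a|+\chi),\qquad|v(x_1+a_1)-v(x_1)|\le C|\Delta|(|a|+\chi).\tag{15}$$

Put $\varpi(w)=\prod_{i=1}^2(1+|w_i|)^{-n-2}$. The function $P$ and its first two derivatives are bounded by $C\varpi$. A bounded shift changes $\varpi$ by at most a constant factor. Thus, for $G\in\{P,\nabla P\}$,
$$|G(\Phi_\tau(\xi+a))|\le C\varpi(w),\qquad|G(\Phi_\tau(\xi+a))-G(w)|\le C(|a|+\chi)\varpi(w).\tag{16}$$

In the variable $w_1$, the set $\{\chi=1\}$ is a union of at most $J$ slabs of width $2|a|$. The integral of $(1+|w_1|)^{-n-1}$ over any such slab is at most $C|a|$. Hence
$$\int(|a|+\chi)(1+|w_1|)\varpi(w)\,dw\le C|a|.$$
Together with (14)–(16), this gives
$$[Q^x_\tau]\le C,\qquad[\partial_\tau Q^x_\tau]\le C(e_0+e_1+|\Delta|).$$
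Integrating the second bound over $\tau$ proves the claim when $e_0,e_1\le1$. Otherwise, use $[Q^x_\theta-Q^x_*]\le[Q_\theta^x]+[Q_*^x]\le C$. ∎

*Proof of Lem. 1.* Fix the record at time $t$.

*The next filter.* The $x_1$-marginal of every $\eta_{t,s}$ is $\bar\pi^*_t-\bar\pi_t^\theta$. The two predicted joint laws of $(Y(t+1),X(t+1))$ therefore differ by at most $A_t$. Conditioning on $Y(t+1)$ with Lem. 3(i), as in [16, Lem. 4.2], gives
$$\mathbb E_tD_{t+1}\le2A_t.\tag{17}$$

*The next drift.* Given $x_1$, the two conditional laws of $B^\top x_2$ are translates of the law of $B^\top W$. They differ by the shift $\Delta^\top\psi(x_1,u')$. Put
$$Z=\min\big(1,|\Delta^\top\psi(X(t+1),U(t+1))|\big).$$
Applying both parts of Lem. 3 and averaging over $s$ gives
$$\mathbb E_t[Z\mid S(t+1)\in\mathbb S_0]\le CA_t.\tag{18}$$

Let $\zeta$ be a leading left singular vector of $\Delta$, so that $|\Delta^\top\psi|\ge|\Delta||\zeta^\top\psi|$. By Ass. 4, the left side of (18) is at least
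$$p_{\rm PE}\min(1,\sqrt{c_{\rm PE}}\,|\Delta|)\,\mathbb P(\mathcal E_t\mid\mathcal F_t).$$
Since $|\Delta|\le C$, this proves (8).

Evaluate $e_1$ at $(X(t),U(t))$. Whatever the next input is, Ass. 2 gives
$$|Z-\min(1,e_1)|\le L|\Delta|(1+|W(t+1)|).$$
The variable $S(t+1)$ is independent of $(\mathcal F_t,X(t),W(t+1))$. Taking expectations first with, and then without, conditioning on $S(t+1)\in\mathbb S_0$, we obtain from (18)
$$\mathbb E_t\min(1,e_1)\le C(A_t+|\Delta|),\qquad\mathbb E_tb_{t+1}=\mathbb E_tZ\le C(A_t+|\Delta|).\tag{19}$$
With (17), this proves (7).

*The unresolved part.* The function $\eta_{t,s}$ is a marginal of
$$\int Q^x_\theta\,(\pi_t^*-\pi_t^\theta)(dx)+\int(Q_*^x-Q_\theta^x)\,\pi_t^*(dx).$$
Lem. 2 and (19) therefore give
$$[\eta_{t,s}]\le C(D_t+b_t+A_t+|\Delta|).\tag{20}$$

*The resolved part.* Continue the record for $k$ steps under each model, drawing $X(t)$ from that model's filter. The successive output densities are $\ell^\theta_{t+i}$ and $\ell^*_{t+i}$, and $S$ has the same law under both models. Iterating the upper bound in Lem. 3(i), the two laws of the continuation differ by at most $\sum_{i<k}\mathbb E_tO_{t+i}$.

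Restrict these laws to $S(t+1)\in\mathbb S_0$, and integrate out the later values of $S$. By Ass. 5, their difference then has norm equal to $\lambda$ times the average of $\|\eta_{t,s}H\|$. That average is thus at most $\lambda^{-1}\sum_{i<k}\mathbb E_tO_{t+i}$.

Finally, apply Def. 1 to $\eta_{t,s}$, average over $s$, and use (20). This proves (9). ∎

### 5.2 Proofs for Certifying the Sensor Condition

*Proof of Prop. 1.* When $S(t+1)\in\mathbb S_0$, the input $U(t+1)$ does not depend on $V(t+1)$. Hence $\Xi(t+1)$ is independent of the sensor noise from time $t+1$ onwards. This gives Ass. 5 with $k=2$ in cases (a) and (c).

In case (b), the first $r-1$ equations express $X_1(t+1),\dots,X_1(t+r+1)$ linearly in terms of $X(t+1)$, $X_r(t+2)$ and the noises $W_i(s)$ with $i<r$ and $s\ge t+2$. Thus
$$(Y(t+1),\dots,Y(t+r+1))=\mathcal O\,\Xi(t+1)+N,$$
where $\mathcal O$ is block triangular with invertible diagonal blocks. The vector $N$ is the stacked sensor noise plus an independent Gaussian vector. It is independent of $\Xi(t+1)$, and its law does not involve $\theta$. This gives Ass. 5 with $k=r+1$.

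In (a) and (b), up to an invertible linear map, $H$ is convolution with a density $\nu$ whose Fourier transform has no zeros. Choose a Schwartz probability density $\phi$ with compactly supported Fourier transform, scaled so that $\int|a|\phi(a)\,da\le h$. Wiener's lemma [22] provides $\nu'\in L^1$ with $\hat\nu\hat\nu'=1$ on the support of $\hat\phi$. Then $\phi=\nu*\nu'*\phi$, and
$$\|\eta\|\le\|\eta*\phi\|+\|\eta-\eta*\phi\|\le\|\nu'*\phi\|\,\|\eta*\nu\|+h[\eta].$$

In (c), let $\bar\eta$ be obtained by averaging $\eta$ over each quantiser cell in $\mathbb R^{2n}$. Then $\|\bar\eta\|=\|\eta H\|$, and
$$\|\eta-\bar\eta\|\le\varepsilon^{-2n}\int_{[-\varepsilon,\varepsilon]^{2n}}\|\eta(\cdot+a)-\eta\|\,da\le4^n\sqrt{2n}\,\varepsilon[\eta].\qquad∎$$

### 5.3 Proofs for the Counterexamples

*Proof of Prop. 2.* Throughout, $m=n$, $d=1$, $\bar\theta=1$, $X(0)=0$ and $\theta=(0,\dots,0,\vartheta)$. Except in (iii), $W(t)\sim\mathcal N(0,I)$.

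(i) Take $f(x)=(0,\,x_2+1,\,x_1x_2)^\top$ and $\psi=1$. The state is bounded by a quadratic in time, the initial state and the accumulated noise magnitudes.

Reveal the whole path of $X_2$ to the estimator. The pairs $(Y_1(s),Y_3(s+1))$ are then independent, and
$$Y_3(s+1)\mid Y_1(s)\sim\mathcal N\big(\vartheta+X_2(s)Y_1(s)/2,\ 2+X_2(s)^2/2\big).$$
Including $Y_3(1)\sim\mathcal N(\vartheta,2)$, the relative entropy between the infinite records for $\vartheta$ and $\vartheta'$ is at most
$$(\vartheta-\vartheta')^2\sum_{s\ge0}\mathbb E\,\frac1{4+X_2(s)^2}.$$
This is finite because $X_2(s)\sim\mathcal N(s,s)$. The two laws are therefore equivalent, so no estimator converges in probability to different limits under them.

(ii) Take $n=2$, $f=0$ and $\psi(x,u)=\sin(x_1-u)$. Let $U(0)=0$ and $U(t)=Y_1(t)/2\bmod2\pi$. The variables $X_1(t)-Y_1(t)/2$ are i.i.d., symmetric, and independent of the whole sequence $Y_1$. Changing all their signs shows that $\vartheta$ and $-\vartheta$ give the same law of the record.

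For the last two parts we use oscillating perturbations, as is usual in deconvolution lower bounds [21]. Let $X\sim\mathcal N(0,1)$, let $Y$ be $X$ plus independent standard Gaussian noise, and let $\omega\ge2$. Given $Y$, the variable $\omega X$ is Gaussian with variance $\omega^2/2$. Expanding its wrapped density in a Fourier series gives
$$\big\|\operatorname{Law}(Y,\ \omega X\bmod2\pi)-\mathcal N(0,2)\otimes\mathrm{Unif}\big\|\le2\sum_{j\ge1}e^{-j^2\omega^2/4}\le\epsilon:=4e^{-\omega^2/4}.\tag{21}$$

(iii) Take $f(x)=(0,\ \omega^{-1}\cos\omega x_1)^\top$, $\psi=1$ and $\omega^2=4\ln(64t)$. Let $\Phi_0$ be a uniform phase, and let $\Phi_1$ have density $(1+\omega^{-2}\cos\phi)/(2\pi)$. Put $\xi_i=\omega^{-1}\cos\Phi_i$, so that $\mathbb E\xi_1=\omega^{-3}/2$. Define two systems, with all noise coordinates and summands independent:

- In the first, $W_1\sim\mathcal N(0,1)$, $W_2\sim\mathcal N(0,1)+\xi_1-\mathbb E\xi_1$, and $\vartheta=\mathbb E\xi_1$.
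- In the second, $W_1$ has density proportional to $(1+\omega^{-2}\cos\omega w)e^{-w^2/2}$, $W_2\sim\mathcal N(0,1)+\xi_0$, and $\vartheta=0$.

Both noise laws are centred and satisfy Ass. 1 with an absolute $K$. Reweighting (21) shows that, in the second system, the law of $(Y_1,\ \omega X_1\bmod 2\pi)$ is within $3\epsilon$ of $\mathcal N(0,2)\otimes\operatorname{Law}(\Phi_1)$.

The pairs $(Y_1(s),Y_2(s+1))$, $s\ge1$, are independent. In the two systems, their laws are respectively within $\epsilon$ and $3\epsilon$ of
$$\mathcal N(0,2)\otimes\operatorname{Law}\big(\xi_0+\xi_1+\mathcal N(0,2)\big).$$
The two laws of $Y_2(1)$ differ by at most $\omega^{-2}$. The records at time $t$ therefore differ in norm by at most $\omega^{-2}+4t\epsilon\le1/2$. Any test between them errs with probability at least $3/8$ under one of them. Since the parameters are $\omega^{-3}/2$ apart, the estimation error is at least $\omega^{-3}/4$ with that probability.

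(iv) Take $n=2$, $f=0$, $\psi(x)=\sin(Lx_1)$ and $\vartheta=\pm1$. If the phase $LX_1$ were uniform and independent of $Y_1$, both signs would give the same law. By (21) with $\omega=L$, the two records differ in norm by at most $2t\epsilon\le1/2$. The same testing bound applies. ∎

## 6 Conclusion

Sub-exponential growth and excitation can replace ergodicity in likelihood-based identification with hidden states. For piecewise Lipschitz systems with bounded parameters, known noise and initial laws, smooth process noise, a probing controller and a sensor of sufficient resolution, the error has the same order as the exact-state bound of [1]. Prop. 2 shows that sensor noise can destroy this conclusion when the Lipschitz condition, probing or knowledge of the noise density is removed.

Several questions remain. We make no claim about the cost of maximising the likelihood. The bound is useful when the exciting region is occupied for a fixed fraction of an interval, and its dependence on that fraction has not been optimised. Finally, Ass. 5 requires the sensor kernel to be free of $\theta$, so systems whose observability depends on the unknown parameter need a further argument.

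## Appendix: Technical Lemmas

**Lemma 3.** *(i) For probability measures $\mu,\mu'$ and Markov kernels $P,P'$,*
$$\tfrac12\int\|P-P'\|\,d\mu\le\|\mu\otimes P-\mu'\otimes P'\|\le\|\mu-\mu'\|+\int\|P-P'\|\,d\mu.$$
*(ii) If a probability density $\nu$ satisfies $\int|w|\nu(w)\,dw\le\sigma$, then*
$$\|\nu(\cdot+a)-\nu\|\ge|a|/(8\sigma+|a|).$$

*Proof.* For (i), write the difference as $\mu\otimes(P-P')+(\mu-\mu')\otimes P'$. The two terms have norms $\int\|P-P'\|\,d\mu$ and $\|\mu-\mu'\|$. The latter is at most the norm of the whole difference, by marginalisation. Both bounds follow from the triangle inequality.

For (ii), the open ball of radius $4\sigma$ has mass at least $3/4$. A shift of length at least $8\sigma$ therefore changes $\nu$ by at least $1$ in norm. For $a\ne0$, apply this to $Na$ with $N=\lceil8\sigma/|a|\rceil$, and use the triangle inequality. ∎

**Lemma 4.** *Let $\xi_s\in[0,2]$ be adapted, and let $i\ge1$. With probability at least $1-\delta$, the following holds for every finite interval $I$. Each of $\sum_{s\in I}\xi_{s+i}$ and $\sum_{s\in I}\mathbb E_s\xi_{s+i}$ is at most twice the other plus $4i\ln(4(\min I+i)^2/\delta)$.*

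*Proof.* Put $z_s=\xi_{s+i}/2$. On $[0,1]$, we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Along each progression $s=a,a+i,a+2i,\dots$, the processes
$$\exp\sum_s(z_s-2\mathbb E_sz_s)\qquad\text{and}\qquad\exp\sum_s(\tfrac12\mathbb E_sz_s-z_s)$$
are therefore supermartingales. Apply Ville's inequality to each with failure probability $\delta/(4(a+1)^2)$, and take a union bound over $a\ge0$. Every interval $I$ splits into at most $i$ such progressions, each with $a+1\le\min I+i$. Summing over them proves the claim. ∎
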